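\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\AI}{\mathrm{AI}}
\newcommand{\sV}{\mathsf V}
\newcommand{\sD}{\mathsf D}
\newcommand{\sP}{\mathsf P}

\begin{document}

\title{\sf Projection Posteriors with Generative Priors:\\ Inadmissibility without Bounds on\\ Identification Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
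\maketitle

\begin{abstract}
Projection posteriors bring synthetic data into moment condition models by placing a Dirichlet process prior on the observables and mapping each posterior draw to a parameter value. We ask whether this indirect regularization can be improved uniformly when the moment conditions hold. We work in local models with a finite-dimensional Gaussian limit and a prior chosen independently of the sample, and we place no bound on the strength of identification. Under a kernel score and a spanning condition on its support, the limiting posterior is strictly dominated unless it is the Bayes posterior of a prior that is Gaussian, possibly degenerate or improper, in the mean of the moments. Under strong identification, only generalized ridge shrinkage survives. In the linear instrumental variables model with one regressor, a compact parameter interval and at least two weak instruments, the posterior mean is strictly dominated under squared error unless it depends on only two linear combinations of the sample moments. Hence bagged GMM is inadmissible in this model for every positive definite weight matrix. So is the mean of the exponentially tilted empirical likelihood projection posterior, for bounded synthetic data and prior mass at most of order $\sqrt n$.
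\end{abstract}

\noindent{\it Keywords:} Admissibility, Bagging, Bayesian bootstrap, Exponentially tilted empirical likelihood, Weak instruments.

\section{Introduction}\label{sec:intro}

Suppose that an observation $O$ and a parameter $\theta\in\Theta\subset\R^d$ are linked only by
\begin{equation}\label{eq:mc}
\E[g(O,\theta)]=0,
\end{equation}
where $g$ is a known function with values in $\R^q$. Li, Kankanala and Ro\v{c}kov\'a \cite{LKR} propose a way to use generative AI in such models. They center a Dirichlet process prior at the law of the synthetic data and map each posterior draw $F$ to its exponentially tilted empirical likelihood (ETEL) projection $\theta^*(F)$. The method combines ETEL \cite{Schennach} with the Bayesian bootstrap \cite{Rubin,CI} and its synthetic-data versions \cite{Fong,OR}. It needs no prior on $\theta$, and its draws can be computed in parallel.

The hope is that a prior on observables can do the work of a prior on $\theta$, including the work of conveying shape restrictions and stabilizing poorly identified problems. In linear regression, \cite{LKR} show that a central summary of the posterior is a generalized ridge estimator. They leave open the characterization of the induced posterior in general. We take up two forms of this question. When is the induced posterior the Bayes posterior of some prior on the model \eqref{eq:mc}? When it is not, is there a procedure that does better at every parameter value?

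Both questions have counterparts elsewhere. For constrained parameters, Astfalck et al.\ \cite{Astfalck} show that a projected posterior (see also \cite{LD}) is a Bayes posterior for a data-dependent prior. They note that this prior is free of the data only when the projection is already an ordinary posterior. For weakly identified models, Andrews and Mikusheva \cite{AM2} prove that GMM is inadmissible under any bound on identification strength, because it is discontinuous in the sample moments. As one remedy they propose bagged GMM, which is the mean of a projection posterior, and they make no claim about its admissibility. More recently they showed that two-stage least squares is inadmissible with three or more instruments, by stabilizing it where the estimated first stage is near zero \cite{AM3}. These arguments exploit a singularity of the estimator. A bagged estimator is real analytic, so a different obstruction is needed.

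Our results concern local models whose sample moments have a finite-dimensional Gaussian limit, with a prior that does not depend on the sample. In the limit, a projection posterior is a Gaussian smoothing of some Markov kernel (Theorem \ref{thm:limit}). The base measure, the prior mass and the projection affect only that kernel, and our two main theorems hold for every kernel.

The first concerns the whole posterior (Theorem \ref{thm:post}). Under a kernel score and a spanning condition, it is strictly dominated unless it is the Bayes posterior of a possibly degenerate or improper Gaussian prior on the mean of the moments. Under strong identification, ridge shrinkage is therefore the only regularization that projection can deliver admissibly.

The second concerns the posterior mean alone (Theorem \ref{thm:mean}). In the over-identified linear instrumental variables (IV) model with weak instruments and a scalar coefficient in a compact interval, a bagged estimator is strictly dominated unless it acts as if the direction of the first stage were known. In particular, no bagged estimator in this model is both admissible and consistent as the instruments become strong.

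Neither theorem bounds the strength of identification, so the improvements do not come from knowledge of such a bound. This is also the main difficulty. An admissible rule is a limit of Bayes rules \cite{Stein,Farrell,Brown,AM1}, but the approximating priors may escape to infinity or converge to a measure with very heavy tails. For the whole posterior we exclude escape by a convexity estimate and then apply Cram\'er's decomposition theorem \cite{Cramer}. For the mean we use an overdetermined differential system that every Bayes estimator in the IV model satisfies. It controls the growth of the limiting marginal likelihood and confines its complex zeros to cylinders.

Section \ref{sec:etel} recalls the procedure and Section \ref{sec:limit} derives its limit. Section \ref{sec:theory} states the main theorems, and Section \ref{sec:ai} applies them to ETEL. The longer proofs are in the appendices.

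\section{The ETEL Projection Posterior}\label{sec:etel}

Write $Fh=\int h\,dF$, and let $\mathbb P_n$ be the empirical law of an i.i.d.\ sample $O_1,\dots,O_n$. Under the prior $\mathrm{DP}(\alpha_n,F_\AI)$, a posterior draw can be written as
\begin{equation}\label{eq:draw}
F=(1-\beta)\sum_{i=1}^n w_i\delta_{O_i}+\beta F'.
\end{equation}
Here $w\sim\mathrm{Dirichlet}(1,\dots,1)$, $\beta\sim\mathrm{Beta}(\alpha_n,n)$ and $F'\sim\mathrm{DP}(\alpha_n,F_\AI)$ are independent of each other and of the sample, with $\beta=0$ if $\alpha_n=0$. Let $P_\theta$ minimize $D_{\rm KL}(P\|F)$ subject to $Pg(\cdot,\theta)=0$. The ETEL criterion is $\ell(\theta;F)=D_{\rm KL}(F\|P_\theta)$, taken to be $+\infty$ when $P_\theta$ does not exist. If $\lambda$ minimizes $Fe^{\lambda^\top g(\cdot,\theta)}$, then
\[
\ell(\theta;F)=\log Fe^{\lambda^\top g(\cdot,\theta)}-\lambda^\top Fg(\cdot,\theta).
\]
The projection posterior of \cite{LKR} is the conditional law, given the sample, of a minimizer $\theta^*$ of $\ell(\cdot\,;F)$ over $\Theta$. We allow an optimization error of $o_p(1/n)$.

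The feature of \eqref{eq:draw} that matters below is that the sample enters only after it has been randomly reweighted. This remains true if $F'$ is truncated to finitely many atoms, if the generator produces whole synthetic data sets, or if ETEL is replaced by another criterion.

\section{The Limit of a Projection Posterior}\label{sec:limit}

\subsection{Local Models}

Fix a law $F_0$ and an $\R^k$-valued function $s$ with $F_0s=0$ and $F_0ss^\top=I$. Put
\[
Z_n=\sqrt n\,\mathbb P_ns,\qquad Z_n^*=\sqrt n\sum_{i=1}^nw_is(O_i).
\]
Let $\tau_n$ map $\Theta$ into a closed set $\cT\subset\R^d$. A \emph{local sequence with limit $(t,\mu)$} is a sequence $(\theta_n,F_n)$ such that $F_ng(\cdot,\theta_n)=0$, $\tau_n(\theta_n)\to t$, $F_n^{\otimes n}$ is contiguous to $F_0^{\otimes n}$, and $Z_n\rightsquigarrow\mathcal N(\mu,I)$ under $F_n$. Since \eqref{eq:mc} is linear in the sampling law, it imposes an affine constraint on $\mu$.

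\begin{assumption}[Local model]\label{A1}
The limits of local sequences lie in the nonempty set
\[
\cP=\{(t,\mu)\in\cT\times\R^k:\ A(t)\mu+b(t)=0\},
\]
where $A:\cT\to\R^{q\times k}$ and $b:\cT\to\R^q$ are continuous.
\end{assumption}

\begin{example}[Strong identification]\label{ex:strong}
Suppose that $F_0g(\cdot,\theta_0)=0$, that $\Omega_0=F_0gg^\top$ is nonsingular at $\theta_0$, and that $G_0=F_0\nabla_\theta g$ has full column rank there. Take $s=\Omega_0^{-1/2}g(\cdot,\theta_0)$, $\tau_n(\theta)=\sqrt n(\theta-\theta_0)$, $A=I$ and $b(t)=\Omega_0^{-1/2}G_0t$. Restrictions on $\theta$ that bind at $\theta_0$ are described by $\cT$.
\end{example}

\begin{example}[Weak instruments]\label{ex:iv}
Let $O=(Y,X,W)$ and $g(O,\theta)=W(Y-X\theta)$, where $W\in\R^q$ and $\Theta$ is a compact interval of positive length. Suppose that under $F_0$ the vector $(WX,WY)\in\R^{2q}$ has mean zero and nonsingular covariance $\Sigma$. Take $s=\Sigma^{-1/2}(WX,WY)$, $\cT=\Theta$, $\tau_n(\theta)=\theta$, $A(\theta)=[-\theta I,\ I]\Sigma^{1/2}$ and $b=0$. Then $(\theta,\mu)\in\cP$ exactly when $\mu$ lies in
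\[
\cL_\theta=\{\Sigma^{-1/2}(\pi,\theta\pi):\ \pi\in\R^q\}.
\]
The first stage $\pi$ is unrestricted, and heteroskedasticity is allowed.
\end{example}

Other weakly identified models with a finite-dimensional limit experiment \cite{AM2} have the same form, with $g(O,\theta)=A(\theta)s(O)$ possibly nonlinear in $\theta$.

\begin{assumption}[Projection]\label{A2}
Under $F_0$, the draw $\tau_n(\theta^*)$ is tight and equals $T_n(Z_n^*,U_n)+o_p(1)$. Here $T_n$ is a measurable map into $\cT$, and $U_n$ is independent of $(O_1,\dots,O_n,w)$.
\end{assumption}

The variable $U_n$ holds $\beta$, $F'$ and any other simulated input. No regularity is required of $T_n$. Section \ref{sec:ai} verifies the assumption for ETEL with linear moment functions.

\subsection{Projection Rules and Their Risk}

In the limit we observe $Z\sim\mathcal N(\mu,I)$ with $(t,\mu)\in\cP$. A \emph{rule} is a Markov kernel $K(dt\mid z)$. Let $\varphi$ be the $\mathcal N(0,I)$ density. We call $K$ a \emph{projection rule} if, for some Markov kernel $\kappa$,
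\begin{equation}\label{eq:proj}
K(B\mid z)=\int\kappa(B\mid u)\,\varphi(u-z)\,du .
\end{equation}
The measures $K(\cdot\mid z)$ are then mutually absolutely continuous, so they share a support, written $\operatorname{supp}K$. When $\cT$ is compact and convex, the mean of a projection rule is a \emph{bagged estimator}: it equals $\E\,T(z+\xi)$ with $\xi\sim\mathcal N(0,I)$ and $T$ a measurable map into $\cT$.

For a bounded continuous map $\psi$ from $\cT$ into a separable Hilbert space, the loss from reporting a distribution $Q$ is $\|Q\psi-\psi(t)\|^2$. The risk of a rule is its expected loss. We use two kinds of loss.
\begin{itemize}
\item For a \emph{kernel score}, we require that $Q_j\psi\to Q\psi$ implies $Q_j\rightsquigarrow Q$ for probability measures. Examples are the Gaussian kernel score, the continuous ranked probability score on a compact interval, and the Brier score on a finite set \cite{GR}.
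\item In Example \ref{ex:iv}, the choice $\psi(\theta)=\theta$ gives the \emph{squared error} of the posterior mean.
\end{itemize}
A rule is \emph{strictly dominated} if another rule has strictly smaller risk at every point of $\cP$. Such a rule is inadmissible.

\begin{theorem}[Limit representation]\label{thm:limit}
Suppose Assumptions \ref{A1} and \ref{A2} hold, and let $\Pi_n$ be the law of $\tau_n(\theta^*)$ given the sample.
\begin{enumerate}
\item[(i)] Every subsequence has a further subsequence and a projection rule $K$ such that, along every local sequence, the bounded Lipschitz distance between $\Pi_n$ and $K(\cdot\mid Z_n)$ tends to zero in probability. The risk of $\Pi_n$ then converges to that of $K$.
\item[(ii)] For every rule $\tilde K$ there are procedures based on $Z_n$ whose risk converges to that of $\tilde K$ along every local sequence.
\end{enumerate}
\end{theorem}

If $K$ is strictly dominated, one sequence of procedures therefore has smaller limiting risk than $\Pi_n$ along all local sequences at $F_0$.

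\section{Admissibility}\label{sec:theory}

The law of $\theta^*(F)$ is a true posterior in the nonparametric model where \eqref{eq:mc} may fail and the target is defined by the projection. We evaluate it in the model where \eqref{eq:mc} holds.

\subsection{The Posterior Distribution}

\begin{theorem}[Only Gaussian priors]\label{thm:post}
Let $\cP$ be as in Assumption \ref{A1}. Let $K$ be a projection rule such that the rows of the matrices $A(t)$, $t\in\operatorname{supp}K$, together span $\R^k$. If $K$ is not strictly dominated under a given kernel score, then
\begin{equation}\label{eq:bayes}
K(B\mid z)=\frac{\int 1_B(t)\,e^{\mu^\top z}\,\rho(dt,d\mu)}{\int e^{\mu^\top z}\,\rho(dt,d\mu)}
\end{equation}
for a probability measure $\rho$ on $\cP$ under which $\mu$ is Gaussian, possibly degenerate.
\end{theorem}

The rule \eqref{eq:bayes} is the posterior of the possibly improper prior $e^{|\mu|^2/2}\rho$, under which $\mu$ has a log-quadratic density on an affine subspace. Only the posterior of $t$ is scored, and $t$ need not be identified. Even so, the conclusion restricts the prior on all of $\mu$, including its nuisance components. In both examples the spanning condition can be dropped.

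\begin{corollary}[Ridge regularization]\label{cor:post}
Fix a kernel score.
\begin{enumerate}
\item[(i)] In Example \ref{ex:strong}, a projection rule is strictly dominated unless
\begin{equation}\label{eq:ridge}
K(\cdot\mid z)=\mathcal N\bigl(t_0-VG_0^\top\Omega_0^{-1/2}z,\ V\bigr)
\end{equation}
for some $t_0$ and $0\preceq V\preceq(G_0^\top\Omega_0^{-1}G_0)^{-1}$. Conversely, the posterior of a proper Gaussian prior supported in $\cT$ is an admissible projection rule.
\item[(ii)] In Example \ref{ex:iv}, for any $q\ge1$, every projection rule that depends on $z$ is strictly dominated.
\end{enumerate}
\end{corollary}

The converse in (i) is the known fact that perturbing and optimizing samples exactly from a Gaussian linear model \cite{PY}. The posterior of any proper prior is admissible. Part (i) thus also shows that no generator and no projection satisfying Assumption \ref{A2} can reproduce a proper non-Gaussian local prior, such as a sparse, multimodal or sign-restricted one.

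\subsection{The Posterior Mean}

A posterior can be inadmissible while its mean is admissible, so Theorem \ref{thm:post} does not settle point estimation. In Example \ref{ex:iv}, write $\Sigma^{-1/2}z=(x,y)$ with $x,y\in\R^q$. Then $\mu^\top z=\pi^\top(x+\theta y)$. If $\pi$ were known to be a multiple of a vector $c$, the pair $(c^\top x,c^\top y)$ would be sufficient.

\begin{theorem}[Bagged estimators with weak instruments]\label{thm:mean}
In Example \ref{ex:iv} with $q\ge2$, let $\delta(z)=\E\,T(z+\xi)$ for any measurable $T:\R^{2q}\to\Theta$. Then $\delta$ is strictly dominated under squared error, over all $(\theta,\pi)\in\Theta\times\R^q$, unless it is a function of $(c^\top x,c^\top y)$ for some fixed $c\in\R^q$.
\end{theorem}

Call $\delta$ \emph{consistent} if $\delta(R\mu)\to\theta$ as $R\to\infty$, for every $\theta\in\Theta$ and nonzero $\mu\in\cL_\theta$.

\begin{corollary}[Bagged GMM]\label{cor:gmm}
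In Example \ref{ex:iv} with $q\ge2$, every consistent bagged estimator is strictly dominated under squared error. This includes bagged GMM, where $T(u)$ minimizes $u^\top A(\theta)^\top\Xi(\theta)A(\theta)u$ over $\Theta$, for every continuous positive definite weight $\Xi(\theta)$.
\end{corollary}

The corollary covers the bagged versions of two-stage least squares, limited information maximum likelihood and the continuously updated estimator, each computed over $\Theta$.

\begin{remark}[Other features of the data]
Suppose $Z$ has further coordinates whose means are unrestricted by $\cP$. Theorems \ref{thm:post} and \ref{thm:mean} then hold for almost every fixed value of these coordinates. Indeed, both proofs use non-domination only through \eqref{eq:stein} below, which passes to almost every slice along a subsequence by Fubini's theorem. If $F_0$ has finite support and $s$ spans its centered functions, then $F$ is a function of $(Z_n^*,\beta,F')$. In that case Assumption \ref{A2} holds for every functional with tight draws, whatever $\alpha_n$ and $F_\AI$ are.
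\end{remark}

\subsection{The Cost of Projection}

The theorems do not say how large the improvement is. In terms of Bayes risk, restricting attention to projection rules costs at most half the sample, and this is sharp. Using a fraction $\nu$ of the sample corresponds to observing $\mathcal N(\mu,I/\nu)$.

\begin{proposition}[Half of the sample]
For every proper prior on $\cP$, some projection rule has Bayes risk at most that of the posterior based on half the sample. For every $\nu>1/2$ there is a sequence of models and priors in which, under the Brier score, the posterior based on a fraction $\nu$ has Bayes risk $o(1)$, while every projection rule has Bayes risk at least $1-o(1)$.
\end{proposition}

\begin{proof}
For the first claim, let $\kappa$ be the posterior given $Z+\xi\sim\mathcal N(\mu,2I)$ and apply Jensen's inequality. For the second, let $t$ be uniform on $\{1,\dots,k\}$, and let $\mu$ be the $t$th unit vector times $\sqrt{2c\log k}$, where $1/\nu<c<2$ and $k\to\infty$. The best guess of $t$ is the index of the largest coordinate. The maximum of $k$ independent standard normals is $(1+o_p(1))\sqrt{2\log k}$. So this guess succeeds with probability tending to one under $\mathcal N(\mu,I/\nu)$, and to zero under $\mathcal N(\mu,2I)$. By \eqref{eq:proj}, a draw from $K(\cdot\mid Z)$ is a randomized guess in the latter experiment. Hence $\E K(\{t\}\mid Z)\to0$ uniformly in $\kappa$, and the Brier loss is at least $1-2K(\{t\}\mid Z)$.
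\end{proof}

\section{Consequences for AI-Powered ETEL}\label{sec:ai}

Let $g(O,\theta)=g_0(O)+g_1(O)\theta$ with $\Theta$ compact. Suppose $g_0$ and $g_1$ are square integrable under $F_0$ and bounded under $F_\AI$.

\begin{theorem}[ETEL with a generative prior]\label{thm:etel}
In both cases below, the ETEL projection posterior satisfies Assumption \ref{A2} and has a unique limit $K$.
\begin{enumerate}
\item[(i)] In Example \ref{ex:strong}, let $\cT$ be a closed convex cone with nonempty interior that contains $\Theta-\theta_0$ and agrees with it near $0$. Let $\alpha_n=\gamma n$ with $\gamma\ge0$, and let $F_\AI g(\cdot,\theta_0)=0$. Define $G_\AI$ and $\Omega_\AI$ like $G_0$ and $\Omega_0$, and suppose $G_0+\gamma G_\AI$ has full column rank. Then $K$ is strictly dominated under every kernel score if $\cT\ne\R^d$, or if
\[
\gamma>0\quad\text{and}\quad G_\AI\ne\Omega_\AI\Omega_0^{-1}G_0 .
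\]
\item[(ii)] In Example \ref{ex:iv}, let $\alpha_n/\sqrt n\to\gamma\in[0,\infty)$. Then $K$ is strictly dominated under every kernel score. If $q\ge2$, its mean is strictly dominated under squared error.
\end{enumerate}
\end{theorem}

With $\gamma>0$, case (i) is the persistent-prior regime of \cite{LKR} for a generator whose parameter value is exactly right. That is not enough for admissibility: the synthetic data must also reproduce the optimal combination $\Omega_0^{-1}G_0$ of the moments. In homoskedastic linear regression, this means having the right error variance. Taking $\alpha_n=0$ shows that the ETEL bootstrap is itself dominated at a binding convex restriction and under weak instruments.

\section{Discussion}

A projection posterior sees the sample through one bootstrap replicate at a time. In the models studied here, this is compatible with Bayesian updating only for Gaussian priors. In over-identified linear IV with weak instruments, it prevents even the mean from being both consistent and admissible. Non-Gaussian information from a generator must therefore enter by another route, for example through a prior on $\theta$ combined with the ETEL likelihood \cite{CSS}.

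The results have several limits. The proofs do not give a formula for the dominating rule, which is local to $F_0$. Base measures and prior masses that are fitted to the sample, as in the applications of \cite{LKR}, are covered only if Assumption \ref{A2} can still be verified. We do not treat infinite-dimensional moment processes. For the mean, we leave open the case of several regressors and the admissibility of the exceptional estimators in Theorem \ref{thm:mean}.

\clearpage
\appendix
\begin{center}\section*{SUPPLEMENTARY MATERIALS}\end{center}

\section{Proofs for the Posterior Distribution}

\subsection{Notation}

We identify a rule $K$ with $\delta(z)=\int\psi(t)K(dt\mid z)$. For a finitely supported measure $\rho_j$ on $\cP$, put
\[
m_j(z)=\int e^{\mu^\top z}d\rho_j,\qquad f_j=\log m_j .
\]
Let $K_j$ be the rule \eqref{eq:bayes} for $\rho_j$, and let $\delta_j$ be the corresponding map. It is the Bayes rule for the prior $e^{|\mu|^2/2}\rho_j$. The function $f_j$ is convex and grows at most linearly. Its gradient and Hessian are the posterior mean and covariance of $\mu$. Constants $C$ may change from line to line and never depend on $j$.

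\subsection{Auxiliary Lemmas for Theorem \ref{thm:post}}

The first lemma is a form of Stein's condition \cite{Stein,Farrell}. It holds for both kinds of loss.

\begin{lemma}[Approximation by Bayes rules]\label{lem:stein}
Suppose $\delta$ is not strictly dominated, and fix $\omega_0\in\cP$. There are finitely supported measures $\rho_j$ on $\cP$ with
\begin{equation}\label{eq:stein}
\rho_j(\{\omega_0\})\ge1,\qquad \int\|\delta_j-\delta\|^2m_j\,\varphi\,dz\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the convex set of all $Q\psi$, and let $M>0$ bound its diameter. The set $\mathcal D$ of measurable maps into the closure of $\mathcal C$ is convex and weakly compact in $L^2(\varphi)$. For $\delta'\in\mathcal D$, let $d_\omega(\delta')$ be the risk of $\delta'$ at $\omega$ minus that of $\delta$. Each $d_\omega$ is convex and norm continuous on $\mathcal D$, hence weakly lower semicontinuous, and $|d_\omega|\le M^2$.

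Suppose $d_\omega(\delta')\le0$ for all $\omega$. Where $\delta'\ne\delta$, choose $\tilde\delta(z)$ measurably from a countable dense subset of $\mathcal C$, within $\|\delta-\delta'\|^2/(16M)$ of $(\delta+\delta')/2$. Elsewhere put $\tilde\delta=\delta$. Then $\tilde\delta$ is a rule, and for every $t$
\[
\|\tilde\delta-\psi(t)\|^2\le\tfrac12\|\delta-\psi(t)\|^2+\tfrac12\|\delta'-\psi(t)\|^2-\tfrac18\|\delta-\delta'\|^2 .
\]
Since $\delta$ is not strictly dominated, $\delta'=\delta$ almost everywhere.

Fix $\varepsilon>0$. The compact set $\{d_{\omega_0}\le-\varepsilon\}$ therefore misses the intersection of the closed sets $\{d_\omega\le\eta\}$ over $\omega\in\cP$ and $\eta>0$. So there are a finite set $S$ and $\eta>0$ such that $\max_{\omega\in S}d_\omega>\eta$ on it. Hence the maximum of the convex functions $d_{\omega_0}$ and $d_{\omega_0}+(M^2/\eta)d_\omega$, $\omega\in S$, is at least $-\varepsilon$ on $\mathcal D$. By the separating hyperplane theorem, so is some convex combination of them. This gives a finitely supported prior, with mass at least one at $\omega_0$, for which the Bayes risk of $\delta$ exceeds the minimum by at most $\varepsilon$. For a prior $e^{|\mu|^2/2}\rho_j$, this excess is the integral in \eqref{eq:stein}. Rescale by a constant depending only on $\omega_0$ and let $\varepsilon\to0$.
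\end{proof}

\begin{lemma}[Escape or convergence]\label{lem:escape}
Either $|\nabla f_j|\to\infty$ pointwise on an open half-space along a subsequence, or the $\nabla f_j$ are locally uniformly bounded. In the second case, suppose also that $K_j(\cdot\mid z_0)$ is tight for some $z_0$. Then there is a probability measure $\rho$ on $\cP$ such that, along a subsequence,
\[
\frac1{m_j(0)}\int h(t)e^{\mu^\top z}d\rho_j\to\int h(t)e^{\mu^\top z}d\rho
\]
for all $z$ and all bounded continuous $h$, and the limits are finite.
\end{lemma}

\begin{proof}
If the gradients are not locally bounded, pass to a subsequence with $z_j\to z_\infty$, $|\nabla f_j(z_j)|\to\infty$ and $\nabla f_j(z_j)/|\nabla f_j(z_j)|\to v$. By convexity,
\[
\nabla f_j(z)^\top(z-z_j)\ge\nabla f_j(z_j)^\top(z-z_j)\to\infty\quad\text{whenever }v^\top(z-z_\infty)>0 .
\]
In the second case, consider the joint posteriors of $(t,\mu)$ at $z_0$. The moment generating functions $m_j(z_0+\cdot)/m_j(z_0)$ of $\mu$ are bounded in $j$ at every point. So these posteriors are tight, and every $e^{\mu^\top z}$ is uniformly integrable under them. A weak limit lives on the closed set $\cP$. Tilting it by $e^{-\mu^\top z_0}$ and normalizing gives $\rho$.
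\end{proof}

\begin{lemma}[Lines in the IV model]\label{lem:lines}
In Example \ref{ex:iv}, a subset of $\bigcup_\theta\cL_\theta$ that is invariant under all translations along some line lies in a single $\cL_\theta$.
\end{lemma}

\begin{proof}
Use the coordinates $\Sigma^{1/2}\mu$. The union is a closed cone because $\Theta$ is compact. So the direction of the line is $(\pi_1,\theta_1\pi_1)$ with $\pi_1\ne0$. For a point $(\pi_0,\eta_0)$ of the subset and every real $\lambda$, the vector $\eta_0-\theta_1\pi_0$ is a multiple of $\pi_0+\lambda\pi_1$. If it were nonzero, $\pi_0$ would be a multiple of $\pi_1$. Then $\pi_0+\lambda\pi_1=0$ for some $\lambda$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:post}}

\begin{proof}
Dividing by $1+\|A(t)\|+|b(t)|$, we may assume $\|A\|\le1$ and $|b|\le1$. Take $\rho_j$ from Lemma \ref{lem:stein}. The $m_j$ are bounded below by a fixed positive function. Along a subsequence, therefore, $K_j(\cdot\mid z)\rightsquigarrow K(\cdot\mid z)$ for almost every $z$. For these $z$,
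\[
B_j(z):=\int A^\top A\,K_j(dt\mid z)\to B(z):=\int A^\top A\,K(dt\mid z),
\]
and $B(z)$ is positive definite by the spanning condition.

\emph{Step 1: the priors do not escape.} On $\cP$ we have $A(t)\nabla f_j=A(t)(\nabla f_j-\mu)-b(t)$. Taking posterior means of the squared norms gives
\[
\nabla f_j^\top B_j\nabla f_j\le2\operatorname{tr}\nabla^2f_j+2 .
\]
Let $M\ge1$. Along any line in the $i$th coordinate direction, the nonnegative function $\partial_i^2f_j/\{M^2+(\partial_if_j)^2\}$ has integral at most $\int_\R(M^2+u^2)^{-1}du\le4/M$. So for every cube $Q$,
\[
\int_Q\lambda_{\min}(B_j)\frac{|\nabla f_j|^2}{M^2+|\nabla f_j|^2}\,dz\le\frac{C_Q}M .
\]
If $|\nabla f_j|\to\infty$ on $Q$ along a subsequence, Fatou's lemma gives $\int_Q\lambda_{\min}(B)\le C_Q/M$ for all $M$, which is false. Lemma \ref{lem:escape} now yields $\rho$ such that \eqref{eq:bayes} holds for almost every $z$, and by continuity for every $z$. Put $m(z)=\int e^{\mu^\top z}d\rho$.

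\emph{Step 2: the limit is Gaussian.} Let $(t,\mu)$ have law $\rho$, and let $(t,\xi)$ have law $\kappa(dt\mid\xi)\varphi(\xi)d\xi$. In both cases $t$ has law $K(\cdot\mid0)$. Compute the density of $K(\cdot\mid z)$ with respect to $K(\cdot\mid0)$ from \eqref{eq:proj} and from \eqref{eq:bayes}. This gives
\begin{equation}\label{eq:factor}
m(z)\,\E[e^{\xi^\top z}\mid t]=e^{|z|^2/2}\,\E[e^{\mu^\top z}\mid t].
\end{equation}
For almost every $t$, both sides are finite and equal at all rational $z$, and hence at all $z$.

Let $w$ be a row of $A(t)$. For almost every $t$, the variable $w^\top\mu$ is constant given $t$. Replace $z$ by $z+\lambda w$ in \eqref{eq:factor} and divide by the value at $\lambda=0$. The right side becomes the moment generating function of a normal law with variance $|w|^2$. The left side becomes a product of two moment generating functions. Cram\'er's theorem \cite{Cramer} states that independent summands of a normal variable are normal, possibly degenerate. So $\log m(z+\lambda w)$ is a polynomial of degree at most two in $\lambda$, with second derivative in $[0,|w|^2]$.

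These $t$ are dense in $\operatorname{supp}K$, so the available vectors $w$ contain a basis of $\R^k$. In that basis, $\log m$ has degree at most two in each coordinate separately. By Lagrange interpolation it is a polynomial. Its Hessian is positive semidefinite with bounded diagonal, hence bounded, hence constant. Thus $\mu$ is Gaussian under $\rho$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:post}}

\begin{proof}
(i) Here $A=I$ and $\mu=Dt$, where $D=-\Omega_0^{-1/2}G_0$ is injective. So $t\sim\mathcal N(t_0,V)$ under $\rho$, and \eqref{eq:bayes} is \eqref{eq:ridge}. Step 2 above applies to every $w\in\R^k$ and gives $DVD^\top\preceq I$, which implies the bound on $V$.

For a prior $\mathcal N(t_1,\Lambda)$, put $L=\Lambda D^\top(D\Lambda D^\top+I)^{-1}$. Let $\kappa(\cdot\mid u)$ be the law of $t'+L(u-Dt')$, with $t'$ drawn from the prior. It is carried by the support of the prior. Then \eqref{eq:proj} is normal with mean $t_1+L(z-Dt_1)$ and covariance $\Lambda-LD\Lambda$, which is the posterior. It is admissible because it is the unique Bayes rule.

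(ii) Suppose $K$ depends on $z$ and is not strictly dominated. Its support has at least two points, which gives the spanning condition. The Gaussian law of $\mu$ is not a point mass, since otherwise \eqref{eq:bayes} would be free of $z$. By Lemma \ref{lem:lines} it lives on a single $\cL_\theta$, and it has no atom at $0$. Distinct spaces $\cL_\theta$ meet only at $0$, so $t=\theta$ almost surely. This is a contradiction.
\end{proof}

\section{Proofs for the Posterior Mean}

\subsection{Notation}

In this appendix we change coordinates and write $z=(x,y)$ and $\mu=(\pi,\theta\pi)$, which leaves $\mu^\top z$ unchanged. Let $p$ be the Gaussian density of $z$ when $\mu=0$. Then $\delta=T*p$ with $T$ bounded. So $\delta$ extends to an entire function on $\C^{2q}$, real on $\R^{2q}$, with
\begin{equation}\label{eq:entire}
|\partial^\alpha\delta(z)|\le C_\alpha e^{C|\operatorname{Im}z|^2}\quad\text{for every multi-index }\alpha .
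\end{equation}
Write $c\cdot v=\sum_ic_iv_i$, also for complex vectors. Define
\[
\sV_i=\partial_{y_i}-\delta\,\partial_{x_i},\qquad a=(\sV_1\delta,\dots,\sV_q\delta),\qquad E_c=\{(x,y):c\cdot x=c\cdot y=0\}.
\]
The theorem asserts that an undominated $\delta$ is invariant under translations by $E_c$ for some real $c$.

\subsection{Auxiliary Lemmas for Theorem \ref{thm:mean}}

Call $t_0\in\C$ a \emph{special value} if $\delta=t_0$ on a whole plane $\{x+t_0y=u\}$, $u\in\C^q$. Call $c\in\C^q\setminus\{0\}$ a \emph{special direction} if there is a holomorphic function $\eta$ on a disc such that, for each $t$ in the disc, $\delta=t$ on the plane
\[
\Gamma_t=\{c\cdot x=\eta(t)-t\eta'(t),\ \ c\cdot y=\eta'(t)\}.
\]
Planes $\{x+ty=u\}$ with different $t$ intersect, so there is at most one special value. Planes $\Gamma_t$ built from nonparallel vectors intersect, so there is at most one special direction up to scale. Both notions are preserved by complex conjugation. Hence the special value is real, and the special direction can be taken real.

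\begin{lemma}[Invariant hypersurfaces]\label{lem:geom}
Let $\mathcal Z$ be a smooth complex hypersurface in an open subset of $\C^{2q}$, with every $\sV_i$ tangent to it. Let $z_0\in\mathcal Z$.
\begin{enumerate}
\item[(i)] If $a=0$ on $\mathcal Z$, then $t_0=\delta(z_0)$ is a special value. The plane $z_0+\{(-t_0v,v):v\in\C^q\}$ lies in $\mathcal Z$ near $z_0$, and $\delta=t_0$ on all of it.
\item[(ii)] If $a(z_0)\ne0$, then there is a special direction $c$. The plane $z_0+E_c$ lies in $\mathcal Z$ near $z_0$, and $\delta$ is constant on it.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The flow of $\sum_iv_i\sV_i$ from $z_0$ stays in $\mathcal Z$ for small times and preserves $\delta$. It therefore follows the line $z_0+\lambda(-t_0v,v)$. The identity theorem gives $\delta=t_0$ on the whole plane.

(ii) Shrink $\mathcal Z$ around $z_0$ as needed, and consider the map
\[
\Phi(z)=(t,u)=(\delta(z),\ x+\delta(z)y).
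\]
The kernel of $d\Phi$ consists of the vectors $(-tv,v)$ with $a\cdot v=0$. It has dimension $q-1$ and is tangent to $\mathcal Z$. So $\Phi|_{\mathcal Z}$ has rank $q$, and its image is a connected smooth hypersurface $S=\{\Psi=0\}$ in an open subset of $\C^{1+q}$, with $d\Psi\ne0$.

Since the $\sV_i$ are tangent, the conormal of $\mathcal Z$ has the form $(n,tn)$ with $n\ne0$. Thus $n\cdot(du-y\,dt)=n\cdot(dx+t\,dy)=0$ on $\mathcal Z$. It follows that $(\Psi_t,\Psi_u)$ is proportional to $(-n\cdot y,n)$, and in particular $\Psi_u\neq0$. Hence $z\mapsto(t,u,y)$ embeds $\mathcal Z$ as an open subset of the connected $(2q-1)$-dimensional manifold
\[
\tilde{\mathcal Z}=\{(t,u,y):\ (t,u)\in S,\ y\in\C^q,\ \Psi_t+y\cdot\Psi_u=0\}.
\]
Because $\delta$ is entire, the identity theorem gives
\begin{equation}\label{eq:tangent}
\delta(u-ty,y)=t\quad\text{on all of }\tilde{\mathcal Z}.
\end{equation}

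Let $\mathsf H$ be the Hessian of $\Psi$, viewed as a bilinear form. Suppose $\mathsf H[(1,y),(1,y)]=0$ at a point of $\tilde{\mathcal Z}$. Then $(dt,du,dy)=(1,y,0)$ is tangent to $\tilde{\mathcal Z}$ there. Along this vector, $(u-ty,y)$ has derivative zero while $t$ has derivative one, contradicting \eqref{eq:tangent}.

For fixed $(t,u)\in S$, the polynomial $y\mapsto\mathsf H[(1,y),(1,y)]$ thus has no zero on the complex hyperplane $\Psi_t+y\cdot\Psi_u=0$. It is therefore constant on that hyperplane. Differentiating gives $\mathsf H[(0,v),(1,y)]=0$ whenever $v\cdot\Psi_u=0$. The vectors $(1,y)$ span the tangent space of $S$, so $v\cdot d\Psi_u=0$ on $S$ for all such $v$. That is, $\Psi_u$ is proportional to a constant vector $c$ on $S$. Locally, then, $S=\{c\cdot u=\eta(t)\}$, and $\tilde{\mathcal Z}$ is open in $\{c\cdot u=\eta(t),\ c\cdot y=\eta'(t)\}$. By \eqref{eq:tangent} and the identity theorem, $\delta=t$ on $\Gamma_t$. Finally, $z_0+E_c=\Gamma_{\delta(z_0)}$.
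\end{proof}

The next lemma is a version of the Marcinkiewicz--Ostrovskii theorem, proved by the reflection argument found in \cite{EF}. We include the proof because we need different radii on the two half-lines.

\begin{lemma}[Zero-free generating functions]\label{lem:marc}
Let $e^{h}$ be a moment generating function with $h$ entire and $h(0)=0$. Suppose that for every $\epsilon>0$ there are arbitrarily large $r$ with $h(r)\le e^{\epsilon r}$, and arbitrarily large $r'$ with $h(-r')\le e^{\epsilon r'}$. Then $h$ is a polynomial of degree at most two.
\end{lemma}

\begin{proof}
Subtract a linear term so that $h'(0)=0$. On $\R$, $h$ is then nonnegative and monotone on each half-line. The harmonic function $u(\sigma,\tau)=\operatorname{Re}h(\sigma+i\tau)$ satisfies $u(\sigma,\tau)\le h(\sigma)$. Fix $L>0$ and put $v(\sigma,\tau)=u(\sigma,\tau)-u(\sigma,2L-\tau)$. Then $v\ge0$ at $\tau=0$ and $v=0$ at $\tau=L$.

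For $r>2$, the function $h(r)-u$ is nonnegative on the strip $r-2<\sigma<r$ and at most $h(r)$ at $(r-1,0)$. Harnack's inequality gives $|v(r-1,\tau)|\le C_Lh(r)$ for $0\le\tau\le L$. The same holds on the left. For $\eta>0$, apply the minimum principle to $v+\eta\cosh(\sigma/L)\cos(\tau/L)$ on $[1-r',r-1]\times[0,L]$, with large $r,r'$ chosen for some $\epsilon<1/L$. Letting $\eta\to0$ gives $v\ge0$ for $0\le\tau\le L$.

Hence $\partial_\tau u(\sigma,L)\le0$ for all $L>0$, that is, $\operatorname{Im}h'\ge0$ in the upper half-plane. A nonnegative harmonic function there that vanishes continuously on $\R$ is a multiple of $\tau$. So $h'$ is affine.
\end{proof}

\begin{lemma}[Balls away from the zeros]\label{lem:balls}
Let $\Delta\not\equiv0$ be entire on $\C^k$ with $|\Delta(z)|\le Ce^{C|z|^2}$, and let $w\in\R^k$ be a unit vector. For all large $r$, the cube $Q_r=rw+[-1,1]^k$ contains a real ball of radius $r^{-15}$ on which $|\Delta|\ge e^{-r^8}$.
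\end{lemma}

\begin{proof}
Let $\Delta_N$ be the Taylor polynomial at $0$ of degree $N=\lceil r^7\rceil$. Cauchy's estimate for $\lambda\mapsto\Delta(\lambda z)$ on $|\lambda|=r^2$ gives
\[
|\Delta(z)-\Delta_N(z)|\le Ce^{Cr^6}r^{-2N}\qquad(|z|\le2r).
\]
Fix a real $z_*$ with $\Delta(z_*)\ne0$, and let $S=\max_{Q_r}|\Delta_N|$. A polynomial of degree $N$ bounded by one on $[-1,1]$ is at most $(2|\lambda|)^N$ at real $|\lambda|\ge1$. On the line through $z_*$ and $rw$, this gives $|\Delta_N(z_*)|\le(4r)^NS$. So for large $r$ we have $S\ge4e^{-r^8}$, and the Taylor error on $Q_r$ is below $S/4$. Markov's inequality for polynomials bounds each partial derivative of $\Delta_N$ on $Q_r$ by $N^2S$. Thus $|\Delta_N|\ge S/2$ on a ball of radius $r^{-15}$ inside $Q_r$, placed next to a maximum point.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mean}}

\begin{proof}
Suppose $\delta$ is neither strictly dominated nor a function of any pair $(c\cdot x,c\cdot y)$ with $c$ real. In particular it is not constant. Apply Lemma \ref{lem:stein} at a point with $\mu=0$. Then $m_j\ge1$, and we may assume
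\begin{equation}\label{eq:energy}
1\ge\int(\delta_j-\delta)^2m_j\,p\,dz\to0 .
\end{equation}

\emph{Step 1: a differential system.} We have $a\not\equiv0$. Otherwise the flow argument of Lemma \ref{lem:geom}(i) would make every value of $\delta$ special, and $\delta$ would be constant. Since
\[
[\sV_i,\sV_l]=a_l\,\partial_{x_i}-a_i\,\partial_{x_l},
\]
the $\sV_i$ and their first brackets span a distribution of rank $2q-1$ on $\{a\ne0\}$. If it were involutive, the holomorphic Frobenius theorem would give an invariant hypersurface through every point of this set. By Lemma \ref{lem:geom}(ii) and the uniqueness of the special direction, $\delta$ would be invariant under $E_c$ for a real $c$. We have excluded this. So there are $2q$ fields, among the $\sV_i$ and their iterated brackets, whose determinant $\Delta$ is not identically zero.

Define the first-order operators $\sD_ih=\partial_{y_i}h-\partial_{x_i}(\delta h)$, with principal parts $\sV_i$. Both $\partial_{y_i}m_j$ and $\partial_{x_i}(\delta_jm_j)$ equal $\int\theta\pi_ie^{\mu^\top z}d\rho_j$. Hence
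\[
\sD_im_j=\partial_{x_i}\{(\delta_j-\delta)m_j\}.
\]
An iterated commutator of the $\sD_i$ is a first-order operator whose principal part is the corresponding bracket of the $\sV_i$. It also has the form $\sum_i\mathsf R_i\sD_i$ for differential operators $\mathsf R_i$. Apply the $2q$ chosen commutators to $m_j$ and multiply by the adjugate of the matrix of their principal parts. The result is
\begin{equation}\label{eq:system}
\Delta\,\nabla m_j-\Lambda\,m_j=\sP\{(\delta_j-\delta)m_j\},
\end{equation}
where $\Lambda$ is a vector of functions and $\sP$ is a vector of differential operators, both free of $j$. The function $\Delta$, the entries of $\Lambda$ and the coefficients of $\sP$ are polynomials in $\delta$ and its derivatives. They therefore satisfy bounds of the form \eqref{eq:entire}.

Fix a smooth radial probability density $\chi$ supported in the unit ball, with $|\partial^\alpha\chi|\le C\chi^{1/2}$ for $|\alpha|$ up to the order of $\sP$. A normalized high power of a bump function will do. Let $\chi_\sigma$ be its rescaling to a density of radius $\sigma$.

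\emph{Step 2: the priors do not escape.} Fix a real $z_0$ and $\sigma>0$ such that $\Delta\ne0$ on the closed ball of radius $3\sigma$ about $z_0$. Put $H_j=\chi_\sigma*m_j\ge1$. Divide \eqref{eq:system} by $\Delta$, convolve with $\chi_\sigma$ and integrate the right side by parts. By Cauchy--Schwarz and \eqref{eq:energy},
\[
|\nabla H_j|\le CH_j+CH_j^{1/2}\le CH_j\qquad\text{on }\{|z-z_0|\le2\sigma\}.
\]
Let $M_j(r)=\max_{|z-z_0|\le r}f_j$. Jensen's inequality gives $m_j\le H_j$, so
\[
M_j(2\sigma)\le\log H_j(z_0)+C\le M_j(\sigma)+C .
\]
Convexity gives $2M_j(\sigma)\le M_j(2\sigma)+f_j(z_0)$. Thus $\sigma|\nabla f_j(z_0)|\le M_j(\sigma)-f_j(z_0)\le C$.

Such points $z_0$ are dense and $\Theta$ is compact, so Lemma \ref{lem:escape} provides a limit $\rho$. From now on divide $m_j$ by $m_j(0)\ge1$, which preserves \eqref{eq:energy} and \eqref{eq:system}. Along a subsequence, $f_j\to f=\log m$ locally uniformly on $\R^{2q}$, where $m(z)=\int e^{\mu\cdot z}d\rho$ is entire. Before the normalization, \eqref{eq:energy} gave $\delta_j\to\delta$ in $L^2(p)$. Therefore
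\begin{equation}\label{eq:limitpde}
\delta m=\int\theta e^{\mu\cdot z}d\rho,\qquad \sD_im=0,\qquad\Delta\,\nabla m=\Lambda m .
\end{equation}

\emph{Step 3: growth of the limit.} We claim that for every real unit vector $w$ and $\epsilon>0$,
\begin{equation}\label{eq:growth}
f(rw)\le e^{\epsilon r}\quad\text{for arbitrarily large }r .
\end{equation}
This plays the role of recurrence in \cite{Brown}. Suppose instead that $f(rw)>e^{\epsilon r}$ for all large $r$. Let $C_0\ge0$ bound $f$ and all $f_j$ from above on $[-3,3]^{2q}$. If $z\in Q_r$ and $z'\in Q_{2r}$, then $2z-z'\in[-3,3]^{2q}$. So convexity gives
\begin{equation}\label{eq:double}
\min_{Q_{2r}}h\ge2\max_{Q_r}h-C_0\qquad\text{for }h=f\text{ and }h=f_j .
\end{equation}
For large $r$ and $z\in Q_r$, it follows that $f(z)\ge e^{\epsilon r/2}$ and
\[
\partial_wf(z)\ge\{f(z)-f(z-rw)\}/r\ge e^{\epsilon r/3}.
\]
We show that there is $r_0$, free of $j$, such that for $r\ge r_0$
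\begin{equation}\label{eq:induct}
f_j\ge r^{10}\text{ on }Q_r\quad\Longrightarrow\quad f_j\ge(2r)^{10}\text{ on }Q_{2r}.
\end{equation}

Let $z_r$ be the center of the ball in Lemma \ref{lem:balls}. On that ball $\nabla f=\Lambda/\Delta$. So $1/\Delta$, $\nabla f$ and their derivatives up to any fixed order are at most $e^{Cr^8}$ there. Put $\sigma=e^{-r^9}$, $\lambda_r=r^{-15}/2$ and
\[
H(\lambda)=\bigl(\chi_\sigma*(m_j/m)\bigr)(z_r+\lambda w),\qquad0\le\lambda\le\lambda_r .
\]
On each averaging ball, $m$ varies by a factor of at most two, and $m\ge m(z_r)/2$ because $\partial_wf>0$. By \eqref{eq:system} and \eqref{eq:limitpde},
\[
\partial_w(m_j/m)=\frac{w\cdot\sP\{(\delta_j-\delta)m_j\}}{\Delta\cdot m}.
\]
Integrate by parts, then use Cauchy--Schwarz, \eqref{eq:energy} and $p\ge e^{-Cr^2}$ on $Q_r$. This gives
\[
|H'(\lambda)|\le e^{Cr^9}\int\chi_\sigma^{1/2}(z-z_r-\lambda w)\,|\delta_j-\delta|\,\frac{m_j}m\,dz\le e^{Cr^9}\Bigl\{\frac{H(\lambda)}{m(z_r)}\Bigr\}^{1/2}.
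\]
So $\{m(z_r)H\}^{1/2}$ changes by at most $e^{Cr^9}$ over $[0,\lambda_r]$. Under the hypothesis of \eqref{eq:induct}, $m(z_r)H(0)\ge e^{r^{10}}/2$. Hence $m(z_r)H(\lambda_r)\ge1$ for large $r$. At some point $z$ of the last averaging ball, therefore,
\[
f_j(z)\ge f(z)-f(z_r)\ge\lambda_re^{\epsilon r/3}-1\ge(2r)^{10}+C_0 .
\]
Together with \eqref{eq:double}, this proves \eqref{eq:induct}.

Fix $r\ge r_0$ so large that $f>r^{10}$ on $Q_r$, and then $j$ so large that $f_j\ge r^{10}$ there. Iterating \eqref{eq:induct} contradicts the linear growth of $f_j$. This proves \eqref{eq:growth}.

\emph{Step 4: zero-free directions.} Call a real unit vector $w$ \emph{zero-free} if $m(z+\lambda w)\ne0$ for all real $z$ and complex $\lambda$. We claim that $w\cdot\mu$ is then $\rho$-almost surely constant. By \eqref{eq:limitpde}, $\delta$ is then invariant along $w$.

We have $2f(z\pm rw)\le f(2z)+f(\pm2rw)$. So \eqref{eq:growth} and Lemma \ref{lem:marc} give
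\[
f(z+\lambda w)=f(z)+\lambda\,\partial_wf(z)+\tfrac12\lambda^2v(z),\qquad v=\partial_w^2f\ge0 .
\]
For real $z,z'$ and $0<\eta<1$, convexity gives $f(z+\lambda w)\le\eta f(z'+\lambda w/\eta)+C$ with $C$ free of $\lambda$. Hence $v(z)\le v(z')/\eta$, and $v$ is constant. If $v=0$, the claim holds, because $v$ is the variance of $w\cdot\mu$.

Suppose $v>0$. The function $f+\lambda\partial_wf$ is convex for every real $\lambda$. So $\partial_wf(z)=\alpha+d\cdot z$ is affine, and $d\cdot w=v$. Let $\bar\rho$ be the law of $\mu$ under $\rho$. By uniqueness of Fourier transforms, the identity $\partial_wm=(\alpha+d\cdot z)m$ says that $(w\cdot\mu-\alpha)\bar\rho=-d\cdot\nabla\bar\rho$ as distributions. So the measure $\exp\{(w\cdot\mu-\alpha)^2/(2v)\}\bar\rho$ is invariant under translations along $d$. By Lemma \ref{lem:lines}, $\bar\rho$ lives on a single $\cL_\theta$, and it has no atom at $0$. Then $\delta$ is constant, which we have excluded.

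\emph{Step 5: the zeros of $m$.} Let $\mathcal Z$ be an irreducible component of $\{m=0\}\subset\C^{2q}$. Near a generic point of $\mathcal Z$, $m$ is a power of a local defining function times a nonvanishing factor. The equations $\sV_im=(\partial_{x_i}\delta)m$ thus show that the $\sV_i$ are tangent to $\mathcal Z$. Lemma \ref{lem:geom}, irreducibility and continuity leave two possibilities.
\begin{enumerate}
\item[(I)] There is a special value $t_0$, the set $\mathcal Z$ is a union of planes $\{x+t_0y=u\}$, and $\delta=t_0$ on $\mathcal Z$.
\item[(II)] There is a special direction $c$, and $\mathcal Z+E_c=\mathcal Z$.
\end{enumerate}

Suppose first that a special direction $c$ exists. We find a nonempty open set of $z\in\C^{2q}$ such that $m$ has no zero on $z+E_c$. If no component has type (I), take $\{m\ne0\}$. Otherwise, note that the plane $\{x+t_0y=u\}$ meets $\Gamma_t$ whenever
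\[
c\cdot u=\eta(t)+(t_0-t)\eta'(t).
\]
The right side has derivative $(t_0-t)\eta''(t)$, and $\eta''\not\equiv0$ because the planes $\Gamma_t$ are disjoint. So its values at $t\ne t_0$ form a nonempty open set $\mathcal U$. Since $\delta=t$ on $\Gamma_t$, no component of type (I) meets $\{c\cdot(x+t_0y)\in\mathcal U\}$. The points of this set where $m\ne0$ have the required property.

For a real unit vector $w\in E_c$, let $R(z)$ be the radius of the largest disc about $0$ on which $\lambda\mapsto m(z+\lambda w)$ has no zero. On a pseudoconvex domain, minus the logarithm of the distance to the boundary in a fixed complex direction is plurisubharmonic \cite[Chapter II, \S5]{Range}. The set $\{m\ne0\}$ is pseudoconvex and connected, and $-\log R=-\infty$ on an open part of it. Hence $R=\infty$ throughout, in particular on $\R^{2q}$, and $w$ is zero-free. By Step 4, $\delta$ is invariant under $E_c$, a contradiction.

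Suppose now that no special direction exists. If $m$ has no zeros, Step 4 makes $\delta$ constant. So $m$ has zeros, and all components have type (I). Every real direction $(-t_0v,v)$ is then zero-free. By Step 4, $(\theta-t_0)\pi$ equals a constant vector $c$ almost surely. If $c\ne0$, then $\pi$ is almost surely a multiple of $c$, and \eqref{eq:limitpde} makes $\delta$ a function of $(c\cdot x,c\cdot y)$. If $c=0$, then $\mu=0$ almost surely on $\{\theta\ne t_0\}$, so
\[
(\delta-t_0)m=\int(\theta-t_0)e^{\mu\cdot z}d\rho
\]
is constant. The constant is zero because $m$ has a zero, so $\delta\equiv t_0$. Both cases are contradictions.
\end{proof}

\subsection{Proof of Corollary \ref{cor:gmm}}

\begin{proof}
Suppose a consistent $\delta$ is a function of $Lz$ for a linear map $L:\R^{2q}\to\R^2$. If $L$ vanishes at a nonzero point of $\cL_\theta$, then $\delta(0)=\theta$. This happens for at most one $\theta$. For any other $\theta$, the map $L$ is injective on $\cL_\theta$, and hence onto $\R^2$ because $q\ge2$. So there are $\theta\ne\theta'$ and nonzero $\mu\in\cL_\theta$, $\mu'\in\cL_{\theta'}$ with $L\mu=L\mu'$. Then $\delta(R\mu)=\delta(R\mu')$ for all $R$, contradicting consistency. Theorem \ref{thm:mean} now gives the first claim.

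The GMM objective at $u=R\mu+\xi$, divided by $R^2$, converges uniformly in $\theta'$ to $(\theta-\theta')^2\pi^\top\Xi(\theta')\pi$. So $T(R\mu+\xi)\to\theta$, and bagged GMM is consistent by bounded convergence.
\end{proof}

\section{Proofs for the Limit Theory}

\subsection{Proof of Theorem \ref{thm:limit}}

\begin{proof}
(i) Under $F_0$, the conditional law of $Z_n^*-Z_n$ converges weakly to $\mathcal N(0,I)$ almost surely \cite{PW}. It is an affine image of the uniform law on a simplex, so for large $n$ it has a log-concave density. Log-concave densities that converge weakly to a density converge in total variation \cite[Proposition 2]{CS}. Let $\kappa_n(\cdot\mid u)$ be the law of $T_n(u,U_n)$, and let $K_n$ be the corresponding projection rule. By Assumption \ref{A2}, $\Pi_n$ is within $o_p(1)$ of $K_n(\cdot\mid Z_n)$ in the bounded Lipschitz distance.

Cauchy--Schwarz gives $K_n(B\mid0)^2\le e^{|z|^2}K_n(B\mid z)$. Since $Z_n$ and $\tau_n(\theta^*)$ are tight, so is $K_n(\cdot\mid0)$. Along a subsequence, the laws $\kappa_n(dt\mid u)\varphi(u)du$ therefore converge weakly, and the limit has the form $\kappa(dt\mid u)\varphi(u)du$. The function $e^{u^\top z}$ is uniformly integrable under these laws, so $K_n(\cdot\mid z)\rightsquigarrow K(\cdot\mid z)$ for every $z$. The convergence is locally uniform, because projection rules are uniformly Lipschitz in $z$ for total variation. This proves the approximation under $F_0$, and contiguity extends it to local sequences. The loss is bounded and jointly continuous in $(Q,t)$, so the risks converge.

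(ii) Choose $\varepsilon_n\to0$ so slowly that $Z_n+\varepsilon_n\xi$ converges to $\mathcal N(0,I)$ in total variation under $F_0$. Report $\tilde\Pi_n=\int\tilde K(\cdot\mid Z_n+\varepsilon_n\xi)\varphi(\xi)d\xi$. Take uniformly bounded continuous maps $h_l$ that converge in $L^1(\varphi)$ to $z\mapsto\int\psi\,d\tilde K(\cdot\mid z)$. Then
\[
\lim_{l\to\infty}\limsup_{n\to\infty}\E\|\tilde\Pi_n\psi-h_l(Z_n)\|=0
\]
under $F_0$, and by contiguity along every local sequence. The risk of $h_l(Z_n)$ converges to that of $h_l$. Letting $l\to\infty$ proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:etel}}

\begin{proof}
We use the usual quadratic approximation of the criterion (compare \cite{GS}). The moment conditions give $\sup_\theta|g|=o_p(\sqrt n)$ uniformly over the atoms of $F$. Consider any set of $\theta$ on which $\sqrt nFg$, $Fgg^\top$ and $(Fgg^\top)^{-1}$ are uniformly $O_p(1)$. Uniformly on that set and for bounded $v$,
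\[
n\log Fe^{v^\top g/\sqrt n}=\sqrt n\,v^\top Fg+\tfrac12v^\top(Fgg^\top)v+o_p(1).
\]
The left side is convex in $v$, so its minimizer is $-(Fgg^\top)^{-1}\sqrt nFg+o_p(1)$. Hence, uniformly,
\begin{equation}\label{eq:cue}
n\,\ell(\theta;F)=\tfrac n2(Fg)^\top(Fgg^\top)^{-1}Fg+o_p(1).
\end{equation}

(i) Put $\bar G=G_0+\gamma G_\AI$ and $\bar\Omega=\Omega_0+\gamma\Omega_\AI$. By \eqref{eq:draw},
\[
(1+\gamma)\sqrt n\,Fg(\cdot,\theta_0+t/\sqrt n)=\Omega_0^{1/2}Z_n^*+\zeta_n+\bar Gt+o_p(1+|t|),
\]
where $\zeta_n=(1+\gamma)\sqrt n\,\beta F'g(\cdot,\theta_0)$. Writing $F'$ as a normalized gamma process and applying the central limit theorem gives $\zeta_n\rightsquigarrow\zeta\sim\mathcal N(0,\gamma\Omega_\AI)$. For bounded $t$, also $(1+\gamma)Fgg^\top\to\bar\Omega$ in probability.

To localize $\theta^*$, let $|\eta|=n^{-1/2}$, so that $|\eta^\top g|\le1/2$ on the atoms with probability tending to one. Since $P_\theta g=0$, Jensen's inequality gives
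\[
\ell(\theta;F)\ge F\log(1+\eta^\top g)\ge\eta^\top Fg-F(\eta^\top g)^2 .
\]
Thus $n\ell\ge\sqrt n|Fg|-O_p(1)$ uniformly on $\Theta$. As $n\ell(\theta_0;F)=O_p(1)$ and $\bar G$ has full rank, $\tau_n(\theta^*)$ is tight. By \eqref{eq:cue} and strict convexity of the limit, Assumption \ref{A2} holds, and $K(\cdot\mid z)$ is the law of
\[
\arg\min_{t\in\cT}\bigl|\bar\Omega^{-1/2}\{\Omega_0^{1/2}(z+\xi)+\zeta+\bar Gt\}\bigr| .
\]
Its support is $\cT$. If $\cT\ne\R^d$, this is not an affine subspace, so \eqref{eq:ridge} fails. If $\cT=\R^d$, the law is $\mathcal N(-V\bar G^\top\bar\Omega^{-1}\Omega_0^{1/2}z,V)$ with $V=(\bar G^\top\bar\Omega^{-1}\bar G)^{-1}$. This has the form \eqref{eq:ridge} only if $\bar\Omega^{-1}\bar G=\Omega_0^{-1}G_0$, that is, only if $\gamma(G_\AI-\Omega_\AI\Omega_0^{-1}G_0)=0$. Corollary \ref{cor:post}(i) gives the claim.

(ii) Here $g=A(\theta)s$, $Fss^\top\to I$ in probability, and $\sqrt nFs=Z_n^*+\gamma F_\AI s+o_p(1)$. By \eqref{eq:cue}, uniformly on $\Theta$,
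\[
2n\,\ell(\theta;F)=\operatorname{dist}^2(Z_n^*+\gamma F_\AI s,\ \cL_\theta)+o_p(1).
\]
Almost every $u$ has a unique nearest point in the closed set $\bigcup_\theta\cL_\theta$. That point is nonzero when $u\ne0$, because the $\cL_\theta$ span $\R^{2q}$. So for almost every $u$ the minimizer $T(u)$ of $\operatorname{dist}(u,\cL_\theta)$ is unique, and $T$ is continuous at $u$. Since $Z_n^*\rightsquigarrow\mathcal N(0,2I)$, the argmin theorem gives $\theta^*=T(Z_n^*+\gamma F_\AI s)+o_p(1)$. Thus Assumption \ref{A2} holds, and $K(\cdot\mid z)$ is the law of $T(z+\xi+\gamma F_\AI s)$. As in the proof of Corollary \ref{cor:gmm}, $K(\cdot\mid R\mu)$ concentrates at $\theta$ for every nonzero $\mu\in\cL_\theta$. So $K$ depends on $z$ and its mean is consistent. Corollaries \ref{cor:post}(ii) and \ref{cor:gmm} complete the proof.
\end{proof}

\end{document}
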